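# Population Stratification with Limited Data and Linked Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri, Halperin, Rao and Zhou proved that a balanced max-cut separates $n$ diploid individuals from two populations using $O(\log n/\gamma+\log n\log\log n/(n\gamma^2))$ independent features, where $\gamma$ is the mean squared difference of the feature frequencies. Later work removed the $\log\log n$ and gave efficient algorithms. These guarantees allow dependence among features only when it is weaker than the population signal in every direction.

We remove that restriction. Under a sub-Gaussian tail condition, the dependence may be arbitrarily strong along $r$ unknown directions. A max-cut with a new score finds the correct partition for $r$ up to a constant times $n$, and a polynomial time algorithm does so for $r$ up to a constant times $\sqrt n$. Only unphased genotypes are used, and the population sizes may be unequal and unknown.

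If the linked directions are orthogonal to the frequency difference, $O(\log n/\gamma+\log n/(n\gamma^2))$ features suffice. If they carry up to half of the divergence, $O(\log n/\gamma+\log^2 n/(n\gamma^2))$ features suffice. Both bounds, and the linear range of $r$, are optimal up to constants. Diploidy is necessary: with one chromosome per individual, one linked direction can make recovery impossible.

## 1 Introduction

An association study has to know which of its participants share an ancestry. Otherwise a marker that merely differs between populations can be mistaken for a cause of disease. Ancestry is usually inferred by clustering genotypes, and Chaudhuri, Halperin, Rao and Zhou [5] asked how little data this takes.

In their model, $n$ individuals come from two populations of equal size, and each has two bits at each of $k$ independent features. Let $\delta$ be the difference of the two frequency vectors, and let $\gamma=\|\delta\|^2/k$. Their main theorem [5, Theorem 3.1] says that the maximum balanced cut of a dissimilarity graph is correct with high probability when
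$$k\ge C\max\Big(\frac{\log n}{\gamma},\ \frac{\log n\log\log n}{n\gamma^2}\Big).$$

Real markers are linked. A chromosomal inversion, for example, ties many markers together and produces clusters unrelated to ancestry [13]. We therefore let each population have its own joint distribution of the $k$ bits on a chromosome, subject only to a sub-Gaussian tail condition. An individual draws two chromosomes independently, and we observe their sum.

Let $\Sigma$ be the within-population covariance of a genotype plus the identity, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Define
$$\tau_r^2=\lambda_{r+1}^2+\frac1n\sum_{j>r}\lambda_j^2,\qquad s_r=\delta^T\Big(\Sigma+\tau_r^2(\Sigma+\delta\delta^T)^{-1}\Big)^{-1}\delta. \tag{1.1}$$
We show that a max-cut misclassifies an expected fraction at most $C(e^{-cs_r}+e^{-cn})$ of the individuals, for any $r\le cn$ (Theorem 3.1). For $r\le c\sqrt n$ we attain the same bound in polynomial time (Theorem 4.1). The $r$ largest eigenvalues do not enter the noise level $\tau_r$.

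In particular, suppose that strong dependence is confined to an unknown subspace of dimension $r$. If $\delta$ is orthogonal to it, the whole partition is recovered once
$$k\ge C\max\Big(\frac{\log n}{\gamma},\ \frac{\log n}{n\gamma^2}\Big). \tag{1.2}$$
Independent features fall under the case $r=0$. If the subspace carries up to half of $\|\delta\|^2$, the second $\log n$ becomes $\log^2 n$. This extra logarithm is necessary even for $r=1$ (Theorem 5.1).

Diploidy is what makes this possible. Within one population, a linear function of the genotype is a sum of two independent, identically distributed terms. It can be nearly constant, and it can take three values, as at an inversion. It cannot split into just two tight clusters. A two-valued linear function must therefore be reporting ancestry.

We do not determine the leading constants. We also leave open whether $\sqrt n\ll r\ll n$ can be handled in polynomial time.

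### 1.1 Related Work

Zhou [21] showed that diploidy is unnecessary for independent features. Spectral and semidefinite methods for this problem were analyzed in [4, 22]. For general sub-Gaussian mixtures in high dimension, the benchmarks are the results of Royer [17], Giraud and Verzelen [9], and Abbe, Fan and Wang [1]. They are governed by the ratio
$$\min\Big(\frac{\|\delta\|^2}{\lambda_1},\ \frac{n\|\delta\|^4}{\|\Sigma\|_F^2}\Big). \tag{1.3}$$
Ndaoud [15] found the sharp threshold for spherical Gaussians. Thus the order of (1.2) is already known for independent features, and our contribution concerns dependent ones. Whenever (1.3) is at least $1$, every $s_r$ is at least a third of it. In the other direction, one long linked block keeps (1.3) below $4\gamma$ for every $k$, while $s_1$ grows linearly in $k$.

The closest work on large eigenvalues is that of Davis, Díaz and Wang [8]. For Gaussians with an unknown common covariance, they analyze a max-cut when $n\gg k\log n$, and an efficient algorithm when $n=\tilde\Omega(k^2)$. Their non-Gaussian extension assumes a transportation inequality that excludes discrete data. They also give evidence that the quadratic gap is inherent. Tang, Jana and Fan [18] allow a bounded, known number of factors that dominate the signal and are nearly orthogonal to it, with $n\gtrsim k\log n$. Another approach to mixture factor models appears in [23]. By Theorem 5.1(d), results that do not use diploidy must restrict the factors in some way.

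Departure from Hardy–Weinberg proportions is a classical sign of population structure and underlies STRUCTURE [16]. Multi-view clustering [6] also exploits two independent draws, but observes them separately.

We borrow several techniques:

- The max-cut of a projection matrix and the sign iteration come from [8], and the quartic loss appears in [20].
- Representing points by inner products with a reference sample goes back to [2].
- Our anti-concentration argument combines decoupling, as in [7], with the small-ball method [12].
- The passage to a semidefinite program follows the sum-of-squares method [3, 10].
- A ratio like that of Lemma 2.2(a) occurs in supervised classification [14].

## 2 Graph Based Clustering: Diploid Setup with Linkage

Individual $i$ has an unknown label $z_i\in\{\pm1\}$, and each label occurs at least $\beta n$ times. Population $a\in\{\pm1\}$ has a distribution $P_a$ on $\{0,1\}^k$ with mean $p_a$. We put $\delta=p_+-p_-$ and assume $\delta\ne0$. Individual $i$ draws haplotypes $x_i,x_i'$ from $P_{z_i}$, all draws being independent. We observe only $x_i+x_i'$.

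Our procedures first add independent noise $\zeta_i\sim N(0,I)$ and work with $y_i=x_i+x_i'+\zeta_i$. In population $a$, this vector has mean $p_++p_-+a\delta$ and covariance $\Sigma_a=2\operatorname{Cov}(P_a)+I$. Let
$$\Sigma=\tfrac12(\Sigma_++\Sigma_-),\qquad M=\Sigma+\delta\delta^T.$$
Define $\tau_r$ and $s_r$ by (1.1), with $\lambda_j=0$ for $j>k$.

We call the pair $(P_+,P_-)$ **$K$-regular** if, for both $a$ and all $v\in\mathbb R^k$,
$$\mathbf E_{x\sim P_a}\exp\langle v,x-p_a\rangle\le\exp(Kv^T\Sigma_av). \tag{2.1}$$
This condition puts no bound on the covariance. Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\beta$.

A $K$-regular pair has **linkage rank $r$** if there is a subspace $U$ of dimension at most $r$ such that $v^T\Sigma v\le K\|v\|^2$ for all $v\perp U$. We write $k\gamma_U$ for the squared length of the projection of $\delta$ onto $U^\perp$.

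**Lemma 2.1.** *Suppose that, given a vector $\xi$ of independent uniform signs, the bits of a haplotype from population $a$ are independent with mean vector $p_a+\Lambda_a\xi$. Let $U$ be the span of the columns of $\Lambda_+$ and $\Lambda_-$. Then the pair is $2$-regular and has linkage rank $\dim U$.*

*Proof.* Hoeffding's lemma, applied to the bits and then to the signs, bounds the left side of (2.1) by $\exp(\|v\|^2/8+\|\Lambda_a^Tv\|^2/2)$. Also $\Lambda_a\Lambda_a^T\preceq\operatorname{Cov}(P_a)\preceq\Lambda_a\Lambda_a^T+I/4$. Both claims follow. □

Taking $\Lambda_\pm=0$ covers every instance of [5]. Hoeffding's lemma also gives regularity for independent blocks of bounded length, and for independent blocks of any length whose haplotypes all have frequency bounded below. Our upper bounds use only (2.1), so they hold for real-valued haplotypes too.

### 2.1 The Signal-to-Noise Ratio

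The ratio $s_r$ is nondecreasing in $r$. The next lemma gives two simpler lower bounds on it.

**Lemma 2.2.** *For every $r$,*

*(a) $s_r\ge\|\delta\|^4/(\delta^T\Sigma\delta+\tau_r^2)$;*

*(b) $1+s_r\ge\frac12\big(1+\delta^T(\Sigma+\tau_rI)^{-1}\delta\big)$.*

*Proof.* Write $\tau=\tau_r$. Cauchy–Schwarz gives $\|\delta\|^4\le s_r\cdot\delta^T(\Sigma+\tau^2M^{-1})\delta$. Since $\delta^TM^{-1}\delta\le1$, this proves (a).

For any $D\succeq0$, the Sherman–Morrison formula gives
$$\frac1{1+\delta^T(\Sigma+D)^{-1}\delta}=(1-\delta^TM^{-1}\delta)+\delta^T\big(M^{-1}-(M+D)^{-1}\big)\delta .$$
The first term on the right is nonnegative. Consider an eigenvector of $M$ with eigenvalue $x$. The matrix in the second term acts on it by $\tau^2/(x(x^2+\tau^2))$ when $D=\tau^2M^{-1}$, and by $\tau/(x(x+\tau))$ when $D=\tau I$. The former is at most twice the latter, which proves (b). □

If $\|\delta\|^2\ge\lambda_1$, the denominator in (a) is at most $2\lambda_1\|\delta\|^2+\|\Sigma\|_F^2/n$. This gives the comparison with (1.3).

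### 2.2 The Dissimilarity Score

The score of [5] fails at linkage rank one. Say that a bit has *bias* $\theta$ if it equals $1$ with probability $(1+\theta)/2$. Let half the bits of a haplotype be independent with bias $\alpha z$, and let the other half all copy one fair coin. Then $\gamma=\alpha^2/2$ and $\lambda_1\ge k/4$.

That score charges $2$ for opposite homozygotes, $-1$ for two heterozygotes, and $0$ otherwise. In units of $k/2$, the average edge of the correct cut scores $2\alpha^2+o(1)$ as $n\to\infty$. The balanced cut obtained by sorting on the copied genotype averages at least $1/4-o(1)$. So for $\alpha^2<1/8$ the correct cut loses, however large $k$ is.

Our score is built in three steps, from an integer parameter $r\ge0$.

1. Order the individuals at random and put $m=\lfloor n/12\rfloor$. Set aside $4m$ of them as a *panel*. The other $n'=n-4m$ form the *test set* $T$.
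2. Split the panel into $2m$ pairs. Use the vectors $(y_i-y_j)/\sqrt{2m}$, one per pair, as the rows of two $m\times k$ matrices $A$ and $B$. Let $V$ be the image under $A^T$ of the span of the top $r+1$ left singular vectors of $AB^T$.
3. Let $\mathcal L$ be the space of functions $\ell(y)=\langle v,y\rangle+b$ with $v\in V$ and $b\in\mathbb R$. Let $H$ be the orthogonal projection of $\mathbb R^T$ onto $\{(\ell(y_i))_{i\in T}:\ell\in\mathcal L\}$. Put $\mathit{score}(i,j)=-H_{ij}$.

Since $H\mathbf 1=\mathbf 1$, the cut given by $t\in\{\pm1\}^T$ has total score
$$\tfrac14(t^THt-n')=-\tfrac14\|t-Ht\|^2. \tag{2.2}$$
A cut thus scores well when some $\ell\in\mathcal L$ nearly equals $t$, which makes $\ell^2-1$ nearly vanish. The next lemma limits how this can happen. It is our only use of diploidy.

For a polynomial $q(y)=y^TQy+\langle v,y\rangle+b$ with $Q$ symmetric, put $F_a(q)=\|\Sigma_a^{1/2}Q\Sigma_a^{1/2}\|_F$. Note that $F_a(\ell^2-1)=\operatorname{Var}_a\ell$, the variance of $\ell(y)$ in population $a$.

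**Lemma 2.3 (Diploidy Lemma).** *If $y$ is drawn from population $a$, then every polynomial $q$ of degree at most two satisfies $\Pr[|q(y)|\ge F_a(q)/4]\ge c$.*

*Proof.* Write $F=F_a(q)$ and assume $F>0$. Let $h_1,\dots,h_4$ be independent copies of $x+\zeta/\sqrt2$, where $x\sim P_a$ and $\zeta\sim N(0,I)$. The sum of any two of them is distributed as $y$. Put $u=h_1-h_2$, $u'=h_3-h_4$ and $W=u^TQu'$. Then
$$q(h_1+h_3)-q(h_1+h_4)-q(h_2+h_3)+q(h_2+h_4)=2W. \tag{2.3}$$

The vectors $u,u'$ are independent and centered with covariance $\Sigma_a$, so $\mathbf EW^2=F^2$. By (2.1), every linear form $\omega$ in either vector has $\mathbf E\omega^4\le C(\mathbf E\omega^2)^2$. Let $\omega_j$ be the coordinates of $\Sigma_a^{1/2}Qu'$. Conditioning on $u'$ and then using Minkowski's inequality gives
$$\mathbf EW^4\le C\,\mathbf E\Big(\sum_j\omega_j^2\Big)^2\le C\Big(\sum_j(\mathbf E\omega_j^4)^{1/2}\Big)^2\le C'F^4.$$
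By the Paley–Zygmund inequality, $|W|\ge F/2$ with probability at least a constant $c'$. On that event one of the four terms in (2.3) has absolute value at least $F/4$. The lemma follows with $c=c'/4$. □

## 3 Graph Based Partitioning

Call a cut of $T$ *admissible* if each side has at least $\beta n'/2$ members. The *max-cut procedure* takes an admissible cut of largest score. To label everyone, it runs twice with disjoint panels and aligns the two answers by majority on their common individuals.

### 3.1 Notation and Tools

Errors are counted up to exchanging the two labels. Suppose the two runs make $e_1$ and $e_2$ errors. The test sets share at least $n/3$ individuals, so the alignment is correct if $e_1+e_2<n/6$. Hence the combined answer always has at most $3(e_1+e_2)$ errors, and it suffices to analyze one run.

Let $\pi$ be the fraction of labels equal to $+1$. In the *mixture model*, the labels are instead independent with $\Pr[z_i=1]=\pi$. Conditioning on exactly $\pi n$ positive labels gives our randomly ordered sample. This count is the mode of the binomial distribution, so it has probability at least $1/(n+1)$. A failure bound $Ce^{-cn}$ in the mixture model therefore transfers to our model. We prove Lemmas 3.4–3.6 in the mixture model.

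For a function $f(z,y)$, let $\|f\|_\pi^2$ be its second moment under the mixture, and let $f_i=f(z_i,y_i)$. Write $\|X\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\mathbf E|X|^p)^{1/p}$. If $f$ is affine in $y$ for each $z$, then (2.1) and $\pi\in[\beta,1-\beta]$ give
$$\|f\|_{\psi_2}\le C\|f\|_\pi, \tag{3.1}$$
both within either population and under the mixture.

In vector expressions, $z$ denotes the labels of $T$, and $z_J$ is $z$ with the entries outside $J$ set to zero. We take $\operatorname{sign}(0)=1$ and put
$$\rho=z-Hz,\qquad R=\sum_{i\in T}|\rho_i|\,\mathbf 1[|\rho_i|>1/2].$$

We use two published results.

*Covariance estimation* [11, Theorem 9]. Let $X$ be centered with covariance $\Gamma$, and suppose $\|\langle v,X\rangle\|_{\psi_2}^2\le Lv^T\Gamma v$ for all $v$. Let $\hat\Gamma$ be the average of $XX^T$ over $m$ independent copies. For $u\ge1$, with probability at least $1-e^{-u}$,
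$$\|\hat\Gamma-\Gamma\|\le C_L\|\Gamma\|(\sqrt\Delta+\Delta),\qquad \Delta=\frac{\operatorname{tr}\Gamma/\|\Gamma\|+u}{m}.$$

*Uniform convergence* ([19, Theorem 8.3.23], with the bounded differences inequality). Take $m$ independent samples from one distribution and a class of sets of VC dimension $D\ge1$. With probability at least $1-e^{-2mu^2}$, every set in the class has empirical frequency within $C\sqrt{D/m}+u$ of its probability.

### 3.2 Results

**Theorem 3.1.** *Let the pair be $K$-regular, let each population have at least $\beta n$ members, and let $r\le cn$. The expected number of individuals misclassified by the max-cut procedure is at most*
$$Cn\,(e^{-cs_r}+e^{-cn}).$$
*In particular, if $n\ge C$ and $s_r\ge C\log n$, it returns the correct partition with probability at least $1-1/n$.*

**Corollary 3.2.** *Suppose also that the pair has linkage rank $r$ and that $n\ge C$. The partition is correct with probability at least $1-1/n$ under either of the following conditions.*

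*(a) $\delta^T\Sigma\delta\le K\|\delta\|^2$, which holds when $\delta\perp U$, and $k\ge C\max\big(\frac{\log n}{\gamma},\frac{\log n}{n\gamma^2}\big)$.*

*(b) $k\ge C\max\big(\frac{\log n}{\gamma_U},\frac{\log^2n}{n\gamma_U^2}\big)$.*

*Proof.* By Courant–Fischer, $\lambda_{r+1}\le K$, so $\tau_r^2\le K^2(1+k/n)$. In case (a), Lemma 2.2(a) gives
$$\frac1{s_r}\le\frac K{k\gamma}+\frac{K^2}{(k\gamma)^2}+\frac{K^2}{nk\gamma^2}.$$
In case (b), let $v$ be the projection of $\delta$ onto $U^\perp$. Lemma 2.2(b) and Cauchy–Schwarz give
$$2(1+s_r)\ge\frac{\langle v,\delta\rangle^2}{v^T(\Sigma+\tau_rI)v}\ge\frac{k\gamma_U}{K(2+\sqrt{k/n})}.$$
In both cases $s_r$ is at least a large multiple of $\log n$. □

The linkage rank need not be known, since one can always use the largest permitted $r$.

The proof of Theorem 3.1 has three parts. We first show that $\mathcal L$ contains a good predictor of the label. We then use diploidy to show that every admissible cut scoring as well as the correct one is close to it. Finally, we compare the correct cut with the cuts close to it.

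Write $s=s_r$ and $\tau=\tau_r$. We may assume that $n$ and $s$ exceed a large constant, since otherwise the error bound is trivial.

**Lemma 3.3.** *For each $L$ there is $c_0>0$ with the following property. Let $\Gamma=\mathbf EXX^T$, and suppose $\|\langle v,X\rangle\|_{\psi_2}^2\le Lv^T\Gamma v$ for all $v$. Let $\nu\ge0$ and $m\ge1/c_0$ satisfy*
$$\sum_{j:\lambda_j(\Gamma)>0}\frac{\lambda_j(\Gamma)}{\lambda_j(\Gamma)+\nu}\le c_0m. \tag{3.2}$$
*Then, with probability at least $1-e^{-c_0m}$,*
$$0.995(\Gamma+\nu I)\preceq\hat\Gamma+\nu I\preceq1.005(\Gamma+\nu I).$$

*Proof.* Work in the range of $\Gamma$. Multiplying $X$ by an independent uniform sign centers it without changing $\Gamma$ or $\hat\Gamma$. The covariance of $(\Gamma+\nu I)^{-1/2}X$ then has norm at most $1$ and trace at most $c_0m$. Covariance estimation with $u=c_0m$ bounds its estimation error by $O_L(\sqrt{c_0})$, which is at most $0.005$ for small $c_0$. □

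**Lemma 3.4 (Panel Lemma).** *Except with probability $Ce^{-cn}$ over the panel, there is $\ell_*\in\mathcal L$ with $\|z-\ell_*\|_\pi^2\le C/s$.*

*Proof.* Under the mixture, $y$ has covariance
$$S=\pi\Sigma_++(1-\pi)\Sigma_-+4\pi(1-\pi)\delta\delta^T.$$
Thus $2\beta M\preceq S\preceq2M$, and interlacing gives $\lambda_{j+1}(S)\le2\lambda_j$. The rows of $\sqrt mA$ and $\sqrt mB$ are independent and identically distributed, with mean zero and covariance $S$. By (3.1), they and their linear images satisfy the tail hypothesis of Lemma 3.3.

Put $X=AS^{1/2}$ and $\nu=C_1\tau^2$, where $C_1\ge4$ is a large constant. The rows of $\sqrt mX$ have covariance $S^2$. For this matrix the sum in (3.2) is at most $r+1+4n/C_1\le c_0m$. So, except with probability $e^{-c_0m}$,
$$\tfrac12(S^2+\nu I)\preceq X^TX+\nu I\preceq2(S^2+\nu I). \tag{3.3}$$
In particular, $\lambda_{r+2}(XX^T)\le2(4\tau^2+\nu)\le4\nu$.

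Now fix such an $A$. Put $G=AB^T$ and $\nu'=C_2\nu$, where $C_2$ is a large constant. The columns of $\sqrt mG$ are independent with covariance $ASA^T=XX^T$. For this matrix and $\nu'$, the sum in (3.2) is at most $r+1+4m/C_2\le c_0m$. So, except with probability $e^{-c_0m}$,
$$\tfrac12(XX^T+\nu'I)\preceq GG^T+\nu'I\preceq2(XX^T+\nu'I).$$
Hence every $b$ orthogonal to the top $r+1$ left singular vectors of $G$ satisfies
$$\|X^Tb\|^2\le2\lambda_{r+2}(GG^T+\nu'I)\|b\|^2\le C\nu\|b\|^2. \tag{3.4}$$

Let $w_*=(\Sigma+\tau^2M^{-1})^{-1}\delta/s$. Then
$$\langle w_*,\delta\rangle=1,\qquad w_*^T\Sigma w_*+\tau^2w_*^TM^{-1}w_*=1/s.$$
Put $u=S^{1/2}w_*$ and $b=X(X^TX+\nu I)^{-1}u$. A direct calculation and (3.3) give
$$\|X^Tb-u\|^2+\nu\|b\|^2=\nu u^T(X^TX+\nu I)^{-1}u\le2\nu w_*^TS^{-1}w_*\le C/s.$$
Let $b_0$ be the projection of $b$ onto the top $r+1$ left singular vectors of $G$, and put $w=A^Tb_0\in V$. By (3.4),
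$$\|S^{1/2}(w-w_*)\|\le\|X^Tb-u\|+\|X^T(b-b_0)\|\le C/\sqrt s.$$

Take $\ell_*(y)=\langle w,y-p_+-p_-\rangle$. In population $a$,
$$\mathbf E(\ell_*-a)^2=\langle w-w_*,\delta\rangle^2+w^T\Sigma_aw.$$
This is at most $C/s$, because $\delta\delta^T\preceq CS$, $\Sigma_a\preceq2\Sigma\preceq CS$ and $w_*^T\Sigma w_*\le1/s$. □

Given the panel, $\mathcal L$ is a fixed space of dimension at most $r+2$. Let $\mathcal F=\{\ell_1(y)+z\ell_2(y):\ell_1,\ell_2\in\mathcal L\}$.

**Lemma 3.5.** *There is a constant $\eta\in(0,\beta/4)$ such that the following holds except with probability $Ce^{-cn}$. For all $f\in\mathcal F$ and all $J\subseteq T$ with $|J|\le\eta n'$,*
$$0.99\|f\|_\pi^2\le\frac1{n'}\sum_{i\in T\setminus J}f_i^2\le1.01\|f\|_\pi^2. \tag{3.5}$$
*On this event each population has at least $0.99\beta n'$ members in $T$, and every such $J$ satisfies*
$$\|Hz_J\|^2\le|J|/50. \tag{3.6}$$

*Proof.* Fix $J$. Apply Lemma 3.3, with $\nu=0$ and the sample $T\setminus J$, to the vector of values of a basis of $\mathcal F$. Its hypotheses follow from (3.1) and $\dim\mathcal F\le2r+4$. If $\eta\le0.005$, this gives (3.5) except with probability $e^{-c_0n'/2}$. There are at most $(e/\eta)^{\eta n'}$ sets $J$, so a union bound succeeds for small $\eta$.

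The claim on population sizes is (3.5) for $f=(1\pm z)/2$. For the last claim, (3.5) implies $\sum_{i\in J}f_i^2\le\frac1{50}\sum_{i\in T}f_i^2$ for all $f\in\mathcal F$. The vector $Hz_J$ lists the values of a member of $\mathcal L$. Therefore
$$\|Hz_J\|^2=\langle Hz_J,z_J\rangle\le\sqrt{|J|/50}\;\|Hz_J\|.\qquad\square$$

Let $\mathcal Q$ be the span of all products of two members of $\mathcal L$.

**Lemma 3.6.** *There is a constant $c_1>0$ such that, except with probability $Ce^{-cn}$,*
$$\#\{i\in T:|q(y_i)|\ge F_a(q)/4\}\ge c_1n' \tag{3.7}$$
*for both $a$ and all $q=\ell^2-1$ with $\ell\in\mathcal L$. If $r\le c\sqrt n$, the same holds for all $q\in\mathcal Q$.*

*Proof.* By Lemma 2.3, each set $\{y:|q(y)|\ge F_a(q)/4\}$ has mixture probability at least a constant, which we call $2c_1$. When $q=\ell^2-1$, the set is a Boolean combination of four halfspaces with normals in $V$. Such sets form a class of VC dimension $O(r+1)$. For general $q\in\mathcal Q$, the set is a union of two sets $\{q'\ge0\}$ with $q'\in\mathcal Q$. These form a class of VC dimension $O(\dim\mathcal Q)=O((r+1)^2)$. In the stated ranges of $r$, uniform convergence bounds all deviations by $c_1$. □

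Let $\mathcal E$ be the event that the conclusions of Lemmas 3.4–3.6 hold. We now return to the model with fixed labels, where still $\Pr[\overline{\mathcal E}]\le Ce^{-cn}$. On $\mathcal E$,
$$\|\rho\|^2\le\sum_{i\in T}(z_i-\ell_*(y_i))^2\le Cn/s. \tag{3.8}$$

**Lemma 3.7.** $\mathbf E[R\,\mathbf 1_{\mathcal E}]\le Cne^{-cs}$.

*Proof.* Fix $i\in T$, and let $\ell^{(i)}\in\mathcal L$ be a least squares fit to the labels of $T\setminus\{i\}$. The fit $Hz$ is at least as good as $\ell^{(i)}$ on $T$, and no better on $T\setminus\{i\}$. Hence $|\rho_i|\le|\xi|$, where $\xi=z_i-\ell^{(i)}(y_i)$.

On $\mathcal E$, two uses of (3.5) with $J=\{i\}$ give
$$0.99\|z-\ell^{(i)}\|_\pi^2\le\frac1{n'}\sum_{j\in T\setminus\{i\}}(z_j-\ell^{(i)}(y_j))^2\le1.01\|z-\ell_*\|_\pi^2.$$
So $\mathcal E$ is contained in the event $\mathcal E_i=\{\|z-\ell^{(i)}\|_\pi^2\le C/s\}$.

Condition on the ordering and on all data other than $y_i$. This determines $\ell^{(i)}$ and $\mathcal E_i$, while $y_i$ remains a fresh draw from population $z_i$. On $\mathcal E_i$, (3.1) gives $\|\xi\|_{\psi_2}\le C/\sqrt s$. The conditional expectation of $|\xi|\mathbf 1[|\xi|>1/2]$ is then at most $Ce^{-cs}$. Summing over $i$ proves the lemma. □

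*Proof of Theorem 3.1.* Work on $\mathcal E$, and let $t$ be an admissible cut of largest score. The cut $z$ is admissible, so (2.2) and (3.8) give
$$\|t-Ht\|^2\le\|\rho\|^2\le Cn/s.$$

Let $\ell\in\mathcal L$ have value vector $Ht$. For a large constant $C'$, fewer than $c_1n'$ indices satisfy $|\ell_i-t_i|>C'/\sqrt s$. At all other indices, $|\ell_i^2-1|\le3C'/\sqrt s$. By (3.7), $\operatorname{Var}_a\ell\le12C'/\sqrt s$ for both $a$.

Let $\bar\ell(a)$ be the mean of $\ell$ in population $a$. Applying (3.5) to $\ell(y)-\bar\ell(z)$ and using the triangle inequality, we get
$$\sum_{i\in T}(t_i-\bar\ell(z_i))^2\le Cn/\sqrt s\le\eta n'.$$
So $t$ differs in at most $\eta n'$ places from $(\operatorname{sign}\bar\ell(z_i))_{i\in T}$, which is one of $\pm z,\pm\mathbf 1$. Admissibility excludes $\pm\mathbf 1$. After a change of sign, $t=z-2z_J$ with $|J|\le\eta n'$.

Since $t$ scores at least as well as $z$,
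$$0\ge\|t-Ht\|^2-\|\rho\|^2=4\big(|J|-\|Hz_J\|^2\big)-4\langle\rho,z_J\rangle.$$
By (3.6), $0.98|J|\le\langle\rho,z_J\rangle\le|J|/2+R$. Thus $|J|\le3R$. Lemma 3.7 and the bound on $\Pr[\overline{\mathcal E}]$ give the bound on the expected number of errors. Markov's inequality gives exact recovery. □

## 4 Partitioning in Polynomial Time

When $r\le c\sqrt n$, inequality (3.7) holds on the whole linear space $\mathcal Q$. This lets a semidefinite program replace the search over cuts.

### 4.1 Preliminaries

Regard the coordinates of $\ell\in\mathcal L$ in some basis as variables $\theta$. A *pseudo-expectation* is a linear functional $\tilde{\mathbf E}$ on polynomials in $\theta$ of degree at most four, such that $\tilde{\mathbf E}1=1$ and $\tilde{\mathbf E}p^2\ge0$ whenever $\deg p\le2$. These conditions form a semidefinite constraint in $O((r+2)^4)$ variables.

Two facts follow from the definition.

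- If $\deg p\le2$, then $(\tilde{\mathbf E}p)^2\le\tilde{\mathbf E}p^2$.
- A nonnegative quadratic form, evaluated at polynomials of degree at most two, is a sum of squares and so has nonnegative pseudo-expectation.

Let $\ell^\circ\in\mathbb R^T$ be the value vector of $\ell$ with its average subtracted, and define $z^\circ$ likewise. Put
$$\Phi(\ell)=\frac1{n'}\sum_{i\in T}(\ell(y_i)^2-1)^2.$$

### 4.2 The Algorithm

Build $\mathcal L$ and $H$ as in Section 2.2, and let $\kappa>0$ be a small constant.

1. Minimize $\tilde{\mathbf E}\Phi(\ell)$, to additive accuracy $\kappa^2$, over pseudo-expectations with $\tilde{\mathbf E}\|\ell^\circ\|^2\ge\beta n'/2$.
2. Let $u$ be a top unit eigenvector of $Y=\tilde{\mathbf E}[\ell^\circ(\ell^\circ)^T]/n'$, and set $t=\operatorname{sign}(u)$.
3. Repeat $t\leftarrow\operatorname{sign}(Ht)$ for $\lceil\log_2n\rceil$ rounds.

If the program is infeasible, return any cut. As before, we run twice and align the answers.

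The program has $O(n^2)$ variables. In a basis that is orthonormal for the empirical distribution on $T$, the second fact gives $\tilde{\mathbf E}\|\theta\|^4\le2+2\tilde{\mathbf E}\Phi$, so the search can be confined to a bounded set. The running time is therefore polynomial in $n$ and $k$.

**Theorem 4.1.** *For $r\le c\sqrt n$, this algorithm satisfies the conclusions of Theorem 3.1 and Corollary 3.2.*

We first show that Step 2 gives a nearly correct cut, and then that Step 3 repairs it.

**Lemma 4.2.** *Except with probability $C(e^{-cs}+e^{-cn})$, the event $\mathcal E$ holds and Step 2 makes at most $\eta n'$ errors.*

*Proof.* We begin by bounding the optimum. Condition on the ordering and on a panel satisfying Lemma 3.4. Put
$$\xi_i=\ell_*(y_i)-z_i,\qquad Z=\Big(\frac1{n'}\sum_{i\in T}\xi_i^4\Big)^{1/4}.$$
For $p\ge4$, Jensen's inequality and (3.1) give $\mathbf EZ^p\le(C\sqrt{p/s})^p$. Taking $p=\kappa^2s/(eC)^2$ yields $\Pr[Z>\kappa]\le e^{-p}$.

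Assume from now on that $Z\le\kappa$ and that $\mathcal E$ holds. Then $\Phi(\ell_*)\le(2Z+Z^2)^2\le9\kappa^2$. Each population fills at least a $0.99\beta$ fraction of $T$, so $\|z^\circ\|^2\ge\beta n'$. Hence $\|\ell_*^\circ\|\ge(\sqrt\beta-\kappa)\sqrt{n'}$. For small $\kappa$, evaluation at $\ell_*$ is therefore feasible, and the computed solution has $\tilde{\mathbf E}\Phi\le10\kappa^2$. The constants in the rest of the proof do not depend on $\kappa$.

By Lemma 3.6, the quadratic form
$$q\mapsto\frac1{n'}\sum_{i\in T}q(y_i)^2-\frac{c_1}{16}F_a(q)^2$$
is nonnegative on $\mathcal Q$. The coordinates of $q=\ell^2-1$ have degree at most two in $\theta$. The two facts in Section 4.1 give
$$(\tilde{\mathbf E}\operatorname{Var}_a\ell)^2\le\tilde{\mathbf E}\big[(\operatorname{Var}_a\ell)^2\big]\le\frac{16}{c_1}\tilde{\mathbf E}\Phi\le C\kappa^2.$$

Let $\Pi$ be the projection of $\mathbb R^T$ onto the orthogonal complement of $\mathbf 1$ and $z$. Applying (3.5) to $\ell(y)-\bar\ell(z)$ shows that
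$$\frac1{n'}\|\Pi\ell^\circ\|^2\le1.01(\operatorname{Var}_+\ell+\operatorname{Var}_-\ell)\quad\text{for all }\ell\in\mathcal L.$$
This is an inequality between quadratic forms in $\theta$, so $\tilde{\mathbf E}$ preserves it. Thus $\operatorname{tr}(\Pi Y)\le C\kappa$.

We also have $Y\succeq0$, $Y\mathbf 1=0$ and $\operatorname{tr}Y\ge\beta/2$. Put $\hat z=z^\circ/\|z^\circ\|$. For small $\kappa$,
$$\|Y\|\ge\hat z^TY\hat z=\operatorname{tr}Y-\operatorname{tr}(\Pi Y)\ge\beta/4.$$
Since $Y\succeq\|Y\|uu^T$, it follows that $\|\Pi u\|^2\le C\kappa$. As $u\perp\mathbf 1$, one choice of sign gives $\|u\mp\hat z\|^2\le2\|\Pi u\|^2$.

Each $\hat z_i$ has the sign of $z_i$ and magnitude at least $\beta/\sqrt{n'}$. So $\operatorname{sign}(u)$ makes at most $C\kappa n'$ errors. Choose $\kappa$ to make this at most $\eta n'$. □

**Lemma 4.3.** *On $\mathcal E$, if $t$ makes $e\le\eta n'$ errors, then $\operatorname{sign}(Ht)$ makes at most $2R+e/3\le\eta n'$ errors.*

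*Proof.* Exchanging the labels if needed, write $t=z-2z_J$ with $|J|=e$. Then $Ht=z-\rho-2Hz_J$. An error at $i$ requires $|\rho_i|>1/2$ or $|(Hz_J)_i|\ge1/4$. The first holds at no more than $2R$ indices. By (3.6), the second holds at no more than $16e/50\le e/3$ indices. Finally, (3.8) gives $2R\le4\|\rho\|^2\le Cn/s\le\eta n'/2$. □

*Proof of Theorem 4.1.* On the event of Lemma 4.2, iterating Lemma 4.3 leaves fewer than $3R+1$ errors. Either $R=0$ or $R>1/2$, so the number of errors is at most $5R$. Lemma 3.7 completes the proof. □

## 5 Lower Bounds

Fix $K=2$ and $\beta=1/3$. Call a family of pairs *hard* if no algorithm, whatever its running time, finds the correct partition with probability at least $2/3$ for every pair in the family and every allowed labeling.

**Theorem 5.1.** *Let $n$ be sufficiently large. In (a), (b) and (d), let $k$ be even and $0<\gamma\le1/8$. The following families of pairs with divergence $\gamma$ are hard.*

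*(a) Pairs with independent features, if $k\le c\max\big(\frac{\log n}\gamma,\frac{\log n}{n\gamma^2}\big)$.*

*(b) Pairs of linkage rank $1$ with $\gamma_U=\gamma/2$, if $k\le c\max\big(\frac{\log n}\gamma,\frac{\log^2n}{n\gamma^2}\big)$.*

*(c) Pairs of linkage rank $3n$ with $\gamma_U\ge\gamma/2$, for some $\gamma=\gamma(n)>0$ and arbitrarily large $k$.*

*(d) Pairs of linkage rank $1$ with $\delta\perp U$, however large $k$ is, if each individual supplies only one haplotype.*

Parts (a) and (b) match the two parts of Corollary 3.2. Part (a) is the discrete counterpart of the lower bound in [15].

In each case we draw the pair at random and take independent uniform labels. These labels are allowed with probability $1-o(1)$, so it suffices to bound the average success probability by $0.6$. All our pairs have the form in Lemma 2.1.

**Lemma 5.2.** *For $\theta\in[-\frac12,\frac12]^{2n}$, let $\mathcal D_\theta$ be the law of $2n$ bits that, given a hidden uniform sign $\sigma$, are independent with biases $\sigma\theta_l$. Suppose $\theta_1=\theta_2=\pm\alpha$, and obtain $\theta'$ by negating these two entries. Then*
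$$\mathrm{KL}(\mathcal D_{\theta'}\|\mathcal D_\theta)\le32\alpha^2\min(1,2\|\theta\|^2).$$

*Proof.* Encode the bits as signs $\omega_l$. The last $2n-2$ signs have the same law in both cases. Let $\mu$ be the conditional mean of $\sigma$ given them. The two conditional laws of $(\omega_1,\omega_2)$ are
$$\tfrac14\big(1+\alpha^2\omega_1\omega_2\pm\alpha\mu(\omega_1+\omega_2)\big).$$
All these probabilities are at least $1/16$. The two laws differ by $\alpha|\mu|$ at two outcomes and agree at the others. The chain rule and $\mathrm{KL}\le\chi^2$ bound the divergence by $32\alpha^2\mathbf E\mu^2$.

Clearly $\mu^2\le1$. By Pinsker's inequality, $\mathbf E\mu^2/2$ is at most the mutual information between $\sigma$ and the last $2n-2$ signs. That is at most the average divergence of their law given $\sigma$ from the uniform law, which is at most $\|\theta\|^2$. □

*Proof of Theorem 5.1.* We start with (b). Put $\alpha=\sqrt{2\gamma}$ and $d=\lfloor\frac14\log_2n\rfloor$. Give each haplotype a variable $\xi$, the average of $d$ independent uniform signs. Features in the first half have bias $\alpha(z+\xi)$. Feature $f$ in the second half has bias $\alpha\xi\sigma_f$, where the $\sigma_f$ are independent uniform signs shared by the whole sample. Then $\delta=\alpha(\mathbf 1,0)$ and $U$ is spanned by $(\mathbf 1,\sigma)$, so $\gamma_U=\gamma/2$.

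Call an individual *ambiguous* if both its haplotypes have $\xi=-z$. This has probability $4^{-d}\ge n^{-1/2}$, whatever the label. So the set $\mathcal A$ of ambiguous individuals has size at least $\sqrt n/2$ with probability $1-o(1)$.

Reveal $\mathcal A$, the phased haplotypes, and the labels and variables $\xi$ of everyone outside $\mathcal A$. Given the revealed hidden variables, the labels on $\mathcal A$ are uniform. Generate them by flipping a uniformly chosen entry $j$ of a uniform vector $z^0\in\{\pm1\}^{\mathcal A}$, and reveal $z^0$ too. Recovering the partition now requires finding $j$.

The first half of the features carries no information about $j$, since ambiguous individuals have bias zero there. The features in the second half are conditionally independent. Each has the form in Lemma 5.2, with $\theta$ listing the values $\alpha\xi$. Flips do not change $\|\theta\|$, and $\mathbf E\|\theta\|^2=2n\alpha^2/d$. Fano's inequality, with the unflipped law as reference, bounds the success probability by
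$$o(1)+\frac{16k\alpha^2\min(1,4n\alpha^2/d)+\log2}{\log(\sqrt n/2)}.$$
Under the hypothesis of (b), this is below $1/2$ for small $c$.

For (a), give every feature $f$ the bias $\sqrt\gamma\,z\sigma_f$, and repeat the argument with $\mathcal A$ equal to the whole sample. Now $\|\theta\|^2=2n\gamma$, and the total divergence is at most $32k\gamma\min(1,4n\gamma)$. This is a small multiple of $\log n$.

For (c), put $r=3n$ and divide the features into equal blocks $0,1,\dots,r$, with indicator vectors $\mathbf 1_j$. Draw $g$ uniformly from $[-1/r,1/r]^r$. Each haplotype has uniform signs $\xi\in\{\pm1\}^r$. Block $j\ge1$ has bias $\xi_j/2$, and block $0$ has bias $\alpha z+\langle g,\xi\rangle/2$, where $0<\alpha\le1/2$. Then $\delta=\alpha\mathbf 1_0$ and $\gamma=\alpha^2/(r+1)$. The vector $\mathbf 1_0-\sum_jg_j\mathbf 1_j$ is orthogonal to $U$, so $\gamma_U\ge\gamma/(1+\|g\|^2)\ge\gamma/2$.

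Let $\Xi$ be the $2n\times r$ matrix of signs, and let $\tilde z$ list each label twice. For every $k$, the data can be simulated from $\Xi$ and $\Xi g/2+\alpha\tilde z$. A subspace of dimension $j$ contains at most $2^j$ sign vectors, so $\Xi$ has rank $2n$ except with probability $2^{-n}$. In that case $\Xi g$ has a density.

Translation is continuous in $L^1$, and there are finitely many choices of $\Xi$ and $\tilde z$. So for some $\alpha$ depending only on $n$, the shift by $\alpha\tilde z$ changes the law by at most $1/10$ in total variation. Without the shift, the data are independent of the labels. The success probability is therefore at most $1/10+o(1)$.

For (d), put $\alpha=\sqrt{2\gamma}$ and give each haplotype a uniform sign $\xi$. One half of the features has bias $\alpha z$ and the other has bias $\alpha\xi$, with a fair coin deciding which half is which. The two sign vectors that drive the halves, together with the data, are independent of this coin. These vectors define different partitions except with probability $2^{1-n}$. The success probability is therefore at most $1/2+o(1)$. □
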